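# Power-Down Strategies That Follow the Leader

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a device with $k$ sleep states that, before each idle period, adopts the power-down strategy that is optimal for the histogram of its previous idle periods. We ask how much energy this policy can waste when an adversary chooses the periods from a fixed finite set of lengths. We work in the model of Augustine, Irani and Swamy, and allow an additive constant that depends on the system and on the set of lengths. For additive transition costs, the worst-case competitive ratio is exactly $2e/(e-1)\approx 3.164$. For general transition costs it is $\Theta(k^{1/3})$. If the histogram covers only a sufficiently long sliding window, the ratio remains bounded for additive systems and is $\Theta(k^{1/2})$ in general.

## 1 Introduction

Imagine that you have skied for many winters and have written down the length of every season. When the next winter comes, you need not treat it as a complete mystery. You can go through your records, find the rule for switching from renting to buying that would have been cheapest over all those years, and use that rule. If the winters are independent draws from one distribution, your cost will approach that of the best rule. But what if they are not?

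The same question arises in power management. An idle device can move through a sequence of sleep states, paying for each transition in order to lower its power consumption. Augustine, Irani and Swamy [2] showed how to compute the best strategy for a given distribution of idle lengths. They motivate their algorithm by the experiments in [8], where the distribution is a histogram of recent idle periods. Their guarantee, however, applies only when the next period is drawn from the distribution that the algorithm was given.

In the language of online learning, feeding the histogram back into the algorithm is *following the leader*. This is the standard example of a policy that fails against an adversary: when it chooses among unrelated options, it can lose a factor proportional to their number. Here there are exponentially many state sequences, and the number of thresholds grows with the resolution of the histogram. We show that the loss is nevertheless bounded by a small power of the number of states, and we determine that power.

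## 2 Previous work and new results

A *system* has states $s_0,\dots,s_k$ with power consumption rates $\kappa_0>\dots>\kappa_k\ge0$ and transition costs $d_{i,j}\geq 0$ for $i<j$. As in [2], the cost of powering up is folded into these costs. We write $D(j)=d_{0,j}$ and $D(0)=0$. A *strategy* $A$ starts in $s_0$ and moves to deeper states at prescribed times. It spends $A(t)$ on an idle period of length $t$, while the offline optimum spends $OPT(t)=\min_i(D(i)+\kappa_it)$. The system is *additive* if $d_{i,j}=D(j)-D(i)$.

A single idle period is well understood. For additive systems the best ratios are $2$ for deterministic strategies and $e/(e-1)$ for randomized or probability-based ones [7, 10, 12]. For general systems they are $4$ [4, 13] and $e$ [3, 12].

For sequences of periods, Karlin et al. [10] and Krishnan, Long and Vitter [11] analyze two-state policies that learn a fixed unknown distribution. Irani, Shukla and Gupta [8] evaluate a multi-state histogram policy experimentally. Against an adversary, randomized learning algorithms approach the best fixed strategy [5, 9], and expert methods have been applied to power management in [1, 6]. These algorithms replace the leader by a perturbed or weighted choice. We know of no worst-case analysis of the histogram policy itself.

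We now define the problem. The lengths $t_1,\dots,t_N$ come from a finite set $\Omega\subset(0,\infty)$, the *bins*. A *leader* for a multiset of lengths is a strategy of minimum total cost on it. In period $n$, the policy FTL uses a leader $A_n$ for the *history* $\mu_n=\{t_1,\dots,t_{n-1}\}$. The policy $\mathrm{FTL}_W$ keeps only the last $W$ lengths in its history. A policy is *$c$-competitive on $\Omega$* if
$$\sum_n A_n(t_n)\le c\sum_n OPT(t_n)+C$$
for a constant $C$ independent of the sequence. The *ratio of FTL* on a system is the infimum of the $c$ that work for every finite $\Omega$. The *long-window ratio* is the infimum of the $c$ such that, for every finite $\Omega$, $\mathrm{FTL}_W$ is $c$-competitive on $\Omega$ for all sufficiently large $W$.

Some dependence of $C$ on $\Omega$ is unavoidable. With one sleep state and very short lengths $\epsilon,2\epsilon,3\epsilon,\dots$, a leader can pay for a transition in every period.

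Under the assumptions on systems made in [2] and recalled in Section 3, we prove the following.

- On additive systems, FTL pays at most twice the cost of the best fixed strategy, up to an additive constant. Its ratio is at most $2e/(e-1)$, and this is tight already with one sleep state. The long-window ratio is at most $4e/(e-1)$.
- On every system with $k$ sleep states, the ratio of FTL is $O(k^{1/3})$. There are systems on which it is $\Omega(k^{1/3})$.
- On every system with $k$ sleep states, the long-window ratio is $O(k^{1/2})$. There are systems on which it is $\Omega(k^{1/2})$. Forgetting old periods therefore makes the worst case polynomially worse.

All the bounds hold for every deterministic rule for breaking ties among leaders. The polynomial lower bounds use systems with a very wide range of rates. We do not determine the exact long-window constant for additive systems, and we do not analyze short windows.

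## 3 Preliminaries

We assume that $d_{i,l}\le d_{i,j}+d_{j,l}$ and $d_{i,j}\le D(j)$ for $i<j<l$, since otherwise a detour would be cheaper. As in [2], we also assume that every state is the unique offline optimum for some $t>0$. Then $D$ is strictly increasing, and so are the break-even times $b_i=(D(i)-D(i-1))/(\kappa_{i-1}-\kappa_i)$. The function $OPT$ is concave and nondecreasing, and $OPT(t)/t$ is nonincreasing.

A transition at time $T$ is paid when $t>T$, and the state *at* time $T$ is the state before that transition. Thus $A(t)$ is nondecreasing and left-continuous. Simultaneous transitions can be merged at no extra cost, so we take transition times to be distinct.

For a multiset $\mu$ of lengths, $\mu(T,s]$ counts its elements in $(T,s]$. Put
$$w_\mu(s)=\mu(s,\infty),\qquad H_\mu(s)=\sum_{t\in\mu}\min(t,s)=\int_0^s w_\mu .$$
We omit the subscript when it is clear. We write $A(\mu)$ and $OPT(\mu)$ for total costs, and $BEST(\mu)=\min_A A(\mu)$. The randomized strategies of [12] show that $BEST(\mu)\le e\cdot OPT(\mu)$, and that $BEST(\mu)\le \frac{e}{e-1}OPT(\mu)$ for additive systems.

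Suppose that the $j$th transition of $A$ occurs at time $T_j$, costs $d_j$, and lowers the rate by $\Delta_j$. If $\kappa$ is the rate of the last state of $A$, then, as observed in [2],
$$A(\mu)=\kappa\sum_{t\in\mu}t+\sum_j\big(\Delta_jH_\mu(T_j)+d_j\,w_\mu(T_j)\big).\tag{1}$$

Let $B=|\Omega|$ and $\omega=\max\Omega$. The symbol $O^*(1)$ denotes a quantity bounded in terms of the system and $\Omega$ alone. Constants in $O(\cdot)$ are absolute.

We treat both policies at once by dividing the input into *stretches*. For FTL the whole input is one stretch, and $\nu$ is the multiset of all its lengths. For $\mathrm{FTL}_W$ a stretch is a block of $W$ periods, and $\nu$ consists of that block and the preceding one. In both cases, $\mu_n$ contains all earlier periods of the stretch and is contained in $\nu$.

Suppose that every stretch costs at most $c\cdot OPT(\nu)+O^*(1)$. Then FTL has ratio at most $c$, and the long-window ratio is at most $2c$. Indeed, each period belongs to at most two of the multisets $\nu$. There are at most $N/W+1$ additive terms, and $N\le\sum_nOPT(t_n)/OPT(\min\Omega)$, so they contribute only $O^*(1)/W$ to the ratio.

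Our counting tool is a discrete form of the covering argument behind the one-sided maximal inequality.

**Lemma 1** *Let $J$ be a set of periods of a stretch and let $\phi$ be nondecreasing. Suppose that each $n\in J$ has a time $T_n$ with $0\le T_n<t_n\le z$ and $\mu_n(T_n,s]\le\phi(s)-\phi(T_n)$ for all $s\in[t_n,z]$. Then $|J|\le\phi(z)-\phi(0)+B$.*

**Proof :** Put $z_0=z$. Let $n$ be the last period of $J$ with $t_n\le z_0$, and put $z_1=T_n$. Every other period of $J$ with length in $(z_1,z_0]$ belongs to $\mu_n$. Hence at most $\phi(z_0)-\phi(z_1)+1$ periods of $J$ have lengths in this interval. Repeat with $z_1$ in place of $z_0$ until $J$ is exhausted. The intervals are disjoint and each contains a bin, so there are at most $B$ of them. ■

## 4 Additive systems

We begin with a single transition. Fix $\Delta,d>0$ and let $F_\mu(T)=\Delta H_\mu(T)+d\,w_\mu(T)$ for $T\in[0,\infty]$.

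**Lemma 2** *If $T_n$ minimizes $F_{\mu_n}$ for each period $n$ of a stretch, then*
$$\sum_n\big(\Delta\min(t_n,T_n)+d\cdot\mathbf 1[t_n>T_n]\big)\le2\min_TF_\nu(T)+dB+\Delta\omega .$$

**Proof :** Let $T^*$ minimize $F_\nu$. We may assume that $T^*$ and all the $T_n$ are at most $\omega$. We bound the transition costs and the running costs separately.

At most $w_\nu(T^*)$ periods are longer than $T^*$. If $T_n<t_n\le T^*$, the optimality of $T_n$ gives, for $s>T_n$,
$$d\,\mu_n(T_n,s]\le\Delta\big(H_{\mu_n}(s)-H_{\mu_n}(T_n)\big)\le\Delta\big(H_\nu(s)-H_\nu(T_n)\big).$$
By Lemma 1 there are at most $(\Delta/d)H_\nu(T^*)+B$ such periods. So the transitions cost at most $F_\nu(T^*)+dB$.

The running cost incurred up to time $T^*$ is at most $\Delta H_\nu(T^*)$. Put $z_0=T^*$, let $n$ be the last period with $T_n>z_0$, and put $z_1=T_n$. Only period $n$ and earlier periods incur running cost during $(z_0,z_1]$. Since $F_{\mu_n}(z_1)\le F_{\mu_n}(z_0)$, this cost is at most
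$$\Delta\big(H_{\mu_n}(z_1)-H_{\mu_n}(z_0)\big)+\Delta(z_1-z_0)\le d\,\nu(z_0,z_1]+\Delta(z_1-z_0).$$
Repeat with $z_1$ in place of $z_0$, and sum. The running cost after $T^*$ is at most $d\,w_\nu(T^*)+\Delta\omega$. So the total running cost is at most $F_\nu(T^*)+\Delta\omega$. ■

In an additive system, a strategy is described by the times $T^1\le\dots\le T^k$ in $[0,\infty]$ at which it first reaches index at least $1,\dots,k$. Its cost is $\kappa_k\sum_{t\in\mu}t+\sum_iF^i_\mu(T^i)$, where $F^i$ has $\Delta=\kappa_{i-1}-\kappa_i$ and $d=D(i)-D(i-1)$.

Because the $b_i$ increase, the smallest minimizers of the $F^i_\mu$ are in nondecreasing order [2, Lemma 8]. Every leader therefore minimizes each $F^i_\mu$ separately. Summing Lemma 2 over $i$, a stretch costs at most
$$2\,BEST(\nu)+O^*(1)\le\tfrac{2e}{e-1}\,OPT(\nu)+O^*(1).$$

To see that this is tight for FTL, take two states with $\kappa_1=0$. Choose units so that $\kappa_0=1$ and $D(1)=b$ is a large integer. Let $\Omega=\{1,\dots,m,m+b\}$ with $m\geq b$, and begin with one period of length $m+b$.

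From then on, a leader's threshold $T$ is in $\{0,\dots,m\}$ or is at least $m+b$. Thresholds of the latter kind cost the same as $T=m$ on every bin, so we identify them with $m$. The adversary issues length $T+1$ if $T<m$, and length $m+b$ if $T=m$. In both cases FTL pays $T+b$.

For $0\le j<m$ let $\gamma_j=F(j+1)-F(j)=w(j)-b\,\mu(j,j+1]$. A period with threshold $T$ raises $\gamma_j$ by $1$ for each $j<T$. If $T<m$, it also lowers $\gamma_T$ by $b-1$. Since $T$ is optimal, $\gamma_T\ge0$ beforehand, so every $\gamma_j$ stays at least $-b$. When $\gamma_j$ is raised we have $\gamma_j+\dots+\gamma_{T-1}\le0$, so every $\gamma_j$ stays at most $bm+1$.

It follows by induction on $j$ that, after $N$ periods, $w(j)=N(1-1/b)^j+O^*(1)$ for $j\le m$. Up to $O^*(1)$, the costs of FTL and of the offline optimum are respectively
$$Nb+\sum_{j=1}^mw(j)=N\big(b+(b-1)(1-(1-1/b)^m)\big),\qquad\sum_{j=0}^{b-1}w(j)=Nb\big(1-(1-1/b)^b\big).$$
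Letting $N$, then $m$, then $b$ grow, we obtain the following.

**Theorem 3** *On every additive system, FTL has ratio at most $2e/(e-1)$, and the long-window ratio is at most $4e/(e-1)$. On every two-state system with $\kappa_1=0$, the ratio of FTL is exactly $2e/(e-1)$.*

## 5 An upper bound for general systems

A general system does not split into two-state systems, because successive leaders may use different sequences of states. Instead we count the periods on which the leader pays much more than the offline optimum. A leader can be expensive at a given length only if its history has few periods just beyond that length. The adversary must therefore keep moving to new lengths, and we will see that each state gives it only a limited amount of room.

### 5.1 Properties of a leader

Lemmas 7–9 of [2] show that some optimal strategy has pairwise-optimal transition times. We need one direction of this property for every optimal strategy.

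**Lemma 4** *Suppose that a leader for $\mu$ makes a transition at time $T$ that costs $d$ and lowers the rate by $\Delta$. Then for all $s>T$,*
$$d\,\mu(T,s]\le\Delta\big(H(s)-H(T)\big)\le\Delta(s-T)\,w(T).$$

**Proof :** The second inequality is immediate. We prove the first by backward induction over the transitions, in the notation of (1). If $j$ is the last transition or $s\le T_{j+1}$, we can move transition $j$ to time $s$, and the claim follows from optimality. The claim is also trivial if $w(T_j)=0$.

Otherwise put $h=H(T_{j+1})-H(T_j)>0$ and $m=\mu(T_j,T_{j+1}]$. Moving transition $j$ to $T_{j+1}$ gives $d_jm\le\Delta_jh$. Moving transition $j+1$ to $T_j$ gives $\Delta_{j+1}h\le d_{j+1}m$. Hence $m>0$ and $d_j/\Delta_j\le h/m\le d_{j+1}/\Delta_{j+1}$. For $s>T_{j+1}$, the induction hypothesis now gives
$$(d_j/\Delta_j)\,\mu(T_{j+1},s]\le H(s)-H(T_{j+1}).$$
Add $(d_j/\Delta_j)m\le h$ to finish. ■

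For $x>0$ let $a(x)=\max\{t\le\omega:OPT(t)\le x\}$. Let $p(x)$ be the index of a state that is optimal offline at $a(x)$. With $a=a(x)$ and $p=p(x)$, we have $D(p)+\kappa_pa\le x$.

**Lemma 5** *Let $A$ be a leader for $\mu$.*

*(i) For every $\tau\geq 0$, we have $\sum_{t\in\mu,\ \tau<t\le a}(A(t)-A(\tau))\le2x\,w(\tau)$.*

*(ii) If $\tau<\tau'\le a$ and the state of $A$ at $\tau'$ has index less than $p$, then $(A(\tau')-A(\tau))\,w(\tau')\le2x\,w(\tau)$.*

**Proof :** We may assume $\tau<a$. For (i), put $\tau'=\tau$. Let $s_i$ be the state of $A$ at $\tau$, and let $i^*=\max(i,p)$. Define $A'$ to follow $A$ until $\tau$ and to occupy $s_{i^*}$ during $(\tau,a]$. After $a$, it occupies the deeper of $s_{i^*}$ and the state of $A$. Then $A'(t)\le A(\tau)+x$ for $t\in(\tau,a]$.

After time $a$, the rate of $A'$ is at most that of $A$. It makes at most one transition from $s_{i^*}$ to a state $s_j$ of $A$, and thereafter copies $A$. If $i\ge p$, this transition costs no more than the transitions of $A$ from $s_i$ to $s_j$. If $i<p$, let $s_{i'}$ be the state of $A$ at $\tau'$. The transition costs at most $D(j)$, which is at most $D(i')\le x$ plus the transitions of $A$ from $s_{i'}$ to $s_j$. In either case,
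$$A'(t)\le A(\tau)+2x+A(t)-A(\tau')\qquad\text{for }t>a.$$
Both claims follow by substituting these bounds into $A(\mu)\le A'(\mu)$. ■

Fix a stretch and put $L=OPT(\nu)$. Define
$$g_n(\sigma)=|\{t\in\mu_n:A_n(t)>\sigma\}|,\quad G(\sigma)=\max_ng_n(\sigma),\quad U(x)=|\{t\in\nu:OPT(t)>x\}|.$$
Let $\tau_n(\sigma)=\max\{t\le\omega:A_n(t)\le\sigma\}$, so that $g_n(\sigma)=w_{\mu_n}(\tau_n(\sigma))$. Powers of two may have negative exponents.

**Lemma 6** *Summing over all powers of two $y$, we have $\sum_yyU(y)\le2L$ and $\sum_yyG(y)\le96L$.*

**Proof :** Apply Lemma 5(i) with $x=\sigma/16$ and $\tau=\tau_n(3\sigma/4)$. Each $t\le a(x)$ with $A_n(t)>\sigma$ contributes more than $4x$ to the sum. So $\mu_n$ has at most $g_n(3\sigma/4)/2$ such elements, and
$$G(\sigma)\le\tfrac12G(3\sigma/4)+U(\sigma/16).$$
Now $\int_0^\infty U=L$, and $\int_0^\infty G$ is finite. Integration gives $\int G\le\frac23\int G+16L$, that is, $\int G\le48L$. Finally, $\sum_yyf(y)\le2\int f$ for every nonnegative nonincreasing $f$. ■

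### 5.2 Counting the expensive periods

For powers of two $x$ and $\lambda$, let $J(x,\lambda)$ be the set of periods of the stretch with
$$x/2<OPT(t_n)\le x\qquad\text{and}\qquad\lambda<A_n(t_n)\le2\lambda .$$
Only $O^*(1)$ of these sets with $\lambda\geq x$ are nonempty.

For $z>0$ and $v\geq 0$, say that $n\in J(x,\lambda)$ has *type* $(z,v)$ if there is a time $T\le z$ with $T<t_n$ such that
$$\mu_n(T,s]\le v\min\{1,(s-T)/z\}\qquad\text{for all }s\in[t_n,a(x)].$$

**Lemma 7** *At most $2v+B+1$ periods of $J(x,\lambda)$ have type $(z,v)$.*

**Proof :** Lemma 1, with $\phi(s)=vs/z$ and endpoint $\min(z,a(x))$, bounds the number with $t_n\le z$ by $v+B$. Among those with $t_n>z$, consider the last. All the others are counted by its $\mu_n(T,a(x)]$, which is at most $v$. ■

Fix a parameter $q\ge1$. Let $I_x=\{t\le\omega:x/2<OPT(t)\le x\}$. Let $k_x$ be the number of indices $i<k$ for which there are $t,t'\in I_x$ with
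$$OPT(t')/t'<\kappa_i/(16q)<OPT(t)/t.$$
The $I_x$ are disjoint intervals and $OPT(t)/t$ is nonincreasing. So each index is counted for at most one $x$, and $\sum_xk_x\le k$.

**Lemma 8** *Let $r=\lambda/x\ge8$ and $\Gamma=G(\lambda/8)$. Then*
$$\lambda|J(x,\lambda)|\le O\Big(q(k_x+1)\,x\Gamma+\frac{x\,U(x/8)}{q}+k^2\,2^{-r/40}\lambda\Gamma\Big)+O^*(1).$$

**Proof :** Write $a=a(x)$ and $p=p(x)$. Consider $n\in J(x,\lambda)$, and drop the subscript $n$ from $A,\mu,g$ and $\tau$. Let $\theta$ be the time at which $A$ first reaches an index at least $p$, or $t_n$ if that is earlier. If $p=0$ then $\theta=0$. If $p>0$ and $\theta<t_n$, call the transition at $\theta$ the *exit*.

*Case 1: $A(\theta)>\lambda/2$.* Each transition before $\theta$ costs at most $D(p)\le x$. Hence, for $\sigma+5x\le\lambda/4$, we have $\tau(\sigma+5x)<\theta$ and $A(\tau(\sigma+5x))\ge\sigma+4x$. Lemma 5(ii) gives $g(\sigma+5x)\le g(\sigma)/2$. Starting from $\sigma=\lambda/8$, we obtain
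$$g(\lambda/4)\le\eta:=2^{-\lfloor r/40\rfloor}\Gamma .$$

Between $\tau(\lambda/4)$ and $\theta$, the strategy spends more than $\lambda/4$ on at most $k$ stays in states and at most $k$ transitions. One of these pieces costs at least $\lambda/(8k)$. Let it begin at time $T$ in state $s_i$, and put $z=2\lambda/\kappa_i$. Then $w(T)\le\eta$. Also $T\le z$, because $\kappa_iT\le A(t_n)\le2\lambda$.

If the piece is a stay, then $s-T\ge z/(16k)$ for all $s\ge t_n$. If it is a transition, Lemma 4 gives $\mu(T,s]\le16k\eta(s-T)/z$. Either way $n$ has type $(2\lambda/\kappa_i,16k\eta)$. There are at most $k$ such types, so this case contains $O(k^2\eta)+O^*(1)$ periods.

In the remaining cases $A(\theta)\le\lambda/2$. The running cost between $\theta$ and $t_n$ is at most $\kappa_pa\le x\le\lambda/8$. So the transitions made during $[\theta,t_n)$ cost more than $3\lambda/8$.

*Case 2: there is no exit, or it costs at most $\lambda/8$.* The transitions made before $t_n$ out of states of index at least $p$ cost more than $\lambda/4$. Discard those immediately after which $A$ has spent at most $\lambda/8$ in total. The rest cost more than $\lambda/8$, and each occurs at a time $T$ with $w(T)\le\Gamma$.

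Together these transitions lower the rate by at most $\kappa_p\le x/a$. So one of them has $\Delta/d\le8x/(a\lambda)$. By Lemma 4, $n$ has type $(a,8x\Gamma/\lambda)$. This case contains $O(x\Gamma/\lambda)+O^*(1)$ periods.

*Case 3: the exit costs more than $\lambda/8$.* Put $T=\theta$, and let the exit leave $s_i$. Then $w(T)\le\Gamma$. Lemmas 5(i) and 4 give
$$\mu(T,s]\le\frac{8w(T)}{\lambda}\min\{2x,\ \kappa_i(s-T)\}\qquad\text{for }T<s\le a.\tag{2}$$
There are three possibilities.

(a) Suppose $OPT(T)\le x/2$. All periods of $J(x,\lambda)$ have lengths in $(T,a]$. Applying (2) to the last period of this kind shows that there are at most $16x\Gamma/\lambda+1$ of them.

(b) Suppose $OPT(T)>x/2$ and $\kappa_iT\le8qx$. If $\kappa_i\le16qx/a$, then by (2) $n$ has type $(a,128qx\Gamma/\lambda)$. Otherwise
$$OPT(a)/a\le x/a<\kappa_i/(16q)\le x/(2T)<OPT(T)/T,$$
so $i$ is one of the indices counted by $k_x$. By (2), $n$ then has type $(8qx/\kappa_i,\ 64qx\Gamma/\lambda)$. In all, there are $O(q(k_x+1)x\Gamma/\lambda)+O^*(1)$ periods of this kind.

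(c) Suppose $OPT(T)>x/2$ and $\kappa_iT=\Lambda x$ with $\Lambda>8q$. Up to time $T$ the rate is at least $\kappa_i$. By Lemma 5(ii), $w$ falls by a factor of at least two over every subinterval of $[T/2,T]$ of length $4x/\kappa_i$. Thus $w(T)\le2^{-\lfloor\Lambda/8\rfloor}w(T/2)$. In particular $w(T/2)\le2\mu(T/2,T]$.

Let $z$ be the power of two with $z/2<T\le z$. Then $\kappa_i\le2\Lambda x/z$ and $\mu(T/2,T]\le\nu(z/4,z]$. Since $\Lambda2^{-\lfloor\Lambda/8\rfloor}=O(1/q)$, inequality (2) shows that $n$ has type
$$\Big(z,\ \frac{c\,x\,\nu(z/4,z]}{q\lambda}\Big)$$
for an absolute constant $c$. Only $O^*(1)$ values of $z$ occur. By concavity, every $t\in(z/4,z]$ has $OPT(t)\ge OPT(T)/4>x/8$. Each $t$ lies in at most two of these intervals. So there are $O(xU(x/8)/(q\lambda))+O^*(1)$ periods of this kind.

Adding the counts and multiplying by $\lambda$ proves the lemma. ■

The next lemma is the only step that needs a history from which nothing is deleted. It adapts the usual comparison of successive leaders [9].

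**Lemma 9** *For FTL, $\lambda\cdot|\{n:A_n(t_n)>\lambda\}|\le BEST(\nu)+\lambda B$ for every $\lambda>0$.*

**Proof :** Call the set $J$ and put $\beta_n=BEST(\mu_n)$. For $m<n$ we have $\beta_n\ge\beta_m+\sum_{m\le i<n}A_n(t_i)$.

Put $n_0=0$ and $\beta_0=0$. Given $n_{j-1}$, consider the periods of $J$ after it, and let $n_j$ be the last of those with the smallest length. The lengths $t_{n_j}$ increase strictly, so at most $B$ periods are selected. Every $i\in J$ with $n_{j-1}<i<n_j$ has $t_i\ge t_{n_j}$, and hence $A_{n_j}(t_i)>\lambda$. So $\beta_{n_j}-\beta_{n_{j-1}}$ is at least $\lambda$ times the number of such $i$. Summing over $j$ gives $\lambda(|J|-B)\le BEST(\nu)$. ■

**Theorem 10** *On every system with $k$ sleep states, the ratio of FTL is $O(k^{1/3})$ and the long-window ratio is $O(k^{1/2})$.*

**Proof :** Let $M\ge\max(8,k^{1/3})$ be a power of two. The periods with $\lambda/x<M$ cost at most $2ML$ in total. Any other set $J(x,\lambda)$ costs at most $2\lambda|J(x,\lambda)|$.

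Fix a power of two $r\ge M$ and consider the sets with $\lambda=rx$. Apply Lemma 8 with $q=\sqrt{r/M}$, so that $q/r=1/(Mq)$. Put $V_x=\lambda G(\lambda/8)$. By Lemma 6, $\sum_xV_x=O(L)$. Lemma 8 reads
$$\lambda|J(x,\lambda)|\le O\Big(\frac{k_xV_x}{Mq}\Big)+O\Big(\frac{V_x+xU(x/8)}{q}+r^6\,2^{-r/40}V_x\Big)+O^*(1).\tag{3}$$
The second term sums over $x$ to $O(L)(1/q+r^62^{-r/40})$, and then over $r$ to $O(L)$. The last term is needed only for the $O^*(1)$ nonempty sets.

The first term sums over $x$ to $O(kL/(Mq))$, and then over $r$ to $O(kL/M)$. So every stretch costs $O((M+k/M)L)+O^*(1)$. Taking $M=\Theta(k^{1/2})$ gives the long-window bound.

For FTL, Lemma 9 also gives $\lambda|J(x,\lambda)|\le eL+O^*(1)$. We may therefore replace the first term of (3) by its minimum with $eL$, and hence by the geometric mean of the two. By the Cauchy–Schwarz inequality,
$$\sum_x\sqrt{\frac{L\,k_xV_x}{Mq}}\le\sqrt{\frac{L\,k\sum_xV_x}{Mq}}=O\Big(L\sqrt{\frac{k}{Mq}}\Big).$$
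Summing over $r$, the total cost is $O((M+\sqrt{k/M})L)+O^*(1)$. Take $M=\Theta(k^{1/3})$. ■

## 6 Matching lower bounds

### 6.1 Systems from partial orders

We use rates so widely separated that running costs are either negligible or prohibitive, as in the lower bounds of [3, 13].

Let the sleep states $1,\dots,k$ have *prices* $1\le P(1)\le\dots\le P(k)$. Let $\prec$ be a strict partial order on them such that $u\prec v$ implies $u<v$. There is one bin for each sleep state, and state $u$ *covers* bin $v$ if $u\ge v$.

A *route* is an increasing sequence of states ending in $k$. It has a *break* at $u$ if the next state $u'$ does not satisfy $u\prec u'$. Its *nominal cost* on bin $v$ is the price of its first state covering $v$, plus the prices of the earlier states at which it breaks. The route of a strategy is its sequence of sleep states, with $k$ appended if necessary.

**Lemma 11** *For every $\epsilon>0$ there are a system satisfying the assumptions of Section 3 and lengths $\omega_1<\dots<\omega_k$ with the following properties.*

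*(i) $OPT(\omega_v)\le2P(v)$.*

*(ii) On $\omega_v$, every strategy pays at least the nominal cost of its route on bin $v$.*

*(iii) On any history of $n$ of these lengths, the route of a leader has nominal cost within $\epsilon n$ of the minimum over all routes.*

**Proof :** For large $R$, put $\kappa_v=R^{-2v-1}$, $\omega_v=R^{2v}$ and $D(v)=P(v)+v/R$, with $D(0)=0$. Let $d_{u,v}=D(v)-D(u)$ if $u\prec v$, and $d_{u,v}=D(v)$ otherwise.

For $u<u'<v$, the sum $d_{u,u'}+d_{u',v}$ equals $d_{u,v}$ if $u\prec u'\prec v$, and is at least $D(v)$ otherwise. So the triangle inequality holds. Consecutive values of $D$ differ by between $1/R$ and $P(k)+1$. Hence $b_{v+1}/b_v\ge R/(P(k)+1)>1$, and every state is the unique offline optimum somewhere.

Claim (i) follows from $\kappa_v\omega_v=1/R$. For (ii), a strategy whose state at $\omega_v$ covers $v$ has paid at least the nominal cost in transitions. Any other strategy has paid at least $\kappa_{v-1}\omega_v=R$, which exceeds every nominal cost.

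Given a route, consider the strategy that enters its first state at time $0$ and leaves each state $u<k$ at time $\omega_u$. On every bin it pays the nominal cost plus $O(k^2/R)$. Together with (ii), this gives (iii). ■

In both constructions the states are arranged in layers of increasing price, and each layer has a *base price* no larger than any price in it. The *excess* of a route on a period is its nominal cost minus the base price of the layer of that period's bin. Excess is never negative, and minimizing total excess is the same as minimizing nominal cost. Throughout, $M\ge2$ is an integer and $Q=M^2$.

### 6.2 Sliding windows

List the states in the order
$$u_Q,\dots,u_1\ \ (\text{price }1),\qquad y_1,\dots,y_Q\ \ (\text{price }M),\qquad f\ \ (\text{price }M^2).$$
These are the three layers, and the base prices equal the prices. The partial order is generated by $u_\ell\prec y_\ell\prec f$. Call the route $(u_\ell,y_\ell,f)$ *line $\ell$*. The adversary will use new periods to penalize the lines it has already exploited, while expiring periods release the next line.

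Let $W_1=3M(Q-1)+6M+2M^2$ and take $\epsilon=1/(2W_1)$ in Lemma 11. For $W\ge W_1$, put $h=\lfloor W/W_1\rfloor$. An *epoch* has three parts.

1. For $\ell=1,\dots,Q-1$, issue *group $\ell$*, which consists of $3Mh$ periods of bin $u_\ell$.
2. Issue $2M^2h$ periods of bin $y_1$ and $2Mh$ periods of bin $f$. Then issue periods of bin $u_Q$ until the epoch has $W$ periods. There are at least $4Mh$ of the latter.
3. For $\ell=1,\dots,Q-1$, issue *round $\ell$*. It consists of $h$ periods of bin $y_{\ell+1}$, called *hits*, followed by $(3M-1)h$ periods of bin $u_Q$.

Consider a hit of round $\ell$, and put $\delta=h(M^2-M)$. The groups before $\ell$ have left the window, and at least $(3M-1)h$ periods of group $\ell$ remain. Part 2 and all the hits issued so far in this epoch are in the window.

Line $\ell$ has excess only on the hits of the current round, and this excess is at most $\delta$. Every other route has excess larger by at least $\delta$, as follows.

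- A line $m<\ell$ has the same excess on the current hits, and a further $\delta$ on the hits of round $\ell-1$.
- A line $m>\ell$ has excess at least $(3M-1)h(M-1)\ge2\delta$ on group $\ell$.
- A route that omits the first or second layer has excess at least $4Mh(M-1)$ or $2M^2h(M^2-M)$, respectively, on part 2. Both are at least $2\delta$.
- A route that breaks in the first or second layer has excess at least $2M^2h\ge2\delta$ on the periods of bin $y_1$ or $f$, respectively.

Since $\epsilon W\le h<\delta$, the leader follows line $\ell$ and pays at least $M^2$ on the hit. So an epoch costs $\mathrm{FTL}_W$ at least $(Q-1)hM^2=\Omega(M^4h)$.

The three layers receive $O(M^3h)$, $O(M^2h)$ and $O(Mh)$ periods, so the offline cost of an epoch is $O(M^3h)$. Epochs can be repeated indefinitely, and $k=2M^2+1$.

**Theorem 12** *For every $k$ there is a system with at most $k$ sleep states whose long-window ratio is $\Omega(k^{1/2})$.*

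### 6.3 Unlimited history

When nothing expires, the adversary must pay to change the leading line. We spread this expense over $M$ traps on each line, placed at different scales.

Put $x_j=4M^{j-1}$. List the states as follows.

- Layer $0$ consists of $u_{0,1},\dots,u_{0,Q}$. State $u_{0,\ell}$ has price $1+\ell/Q$, and the base price is $1$.
- For $1\le j\le M$, layer $j$ consists of $y_{j,1},\dots,y_{j,Q},u_{j,1},\dots,u_{j,Q},f_j$, in this order. Their price and base price are $x_j$.
- Layer $M+1$ consists of $f_{M+1}$, with price and base price $x_{M+1}$.

Thus $k=O(M^3)$. The partial order is generated by
$$u_{j-1,\ell}\prec u_{j,\ell},\qquad u_{j-1,\ell}\prec y_{j,\ell},\qquad y_{j,\ell}\prec f_{j+1},\qquad f_j\prec f_{j+1}\qquad(1\le j\le M).$$
The routes that meet every layer and have no break are exactly
$$R(\ell,j)=(u_{0,\ell},\dots,u_{j-1,\ell},\ y_{j,\ell},\ f_{j+1},\dots,f_{M+1}),\qquad1\le j\le M.$$

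Take $\epsilon=1/(10MQ)$ in Lemma 11, and let $\delta$ be any positive multiple of $x_{M+1}$. The input begins with a *warm-up*. This consists of $Q\delta$ periods of bin $u_{0,1}$, then $3Q\delta$ periods of bin $y_{1,1}$, and then $\delta/x_{j-1}$ periods of the first bin of layer $j$ for each $j=2,\dots,M+1$.

Rounds $\ell=1,\dots,Q-1$ follow. In round $\ell$, as long as the leader's route is $R(\ell,j)$ for some $j$, the adversary issues a *hit* in bin $y_{j,\ell+1}$. Once the route is not of this form, the adversary issues $2\delta$ periods of bin $u_{0,\ell+1}$ and ends the round.

Consider round $\ell$ before its closing periods, and let $h_j$ be the number of its hits so far in layer $j$. On the periods of layer $0$, the route $R(m,j)$ has excess
$$E(m)=m\delta+2\delta\Big[(\min(m,\ell)-1)\frac mQ+3\max(\ell-m,0)\Big].$$
Any other route whose only state in layer $0$ is $u_{0,m}$ has at least this excess there. Direct subtraction gives
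$$E(m)-E(\ell)=\begin{cases}(m-\ell)\,\delta\,\big(1+2(\ell-1)/Q\big)&\text{if }m>\ell,\\[2pt](\ell-m)\,\delta\,\big(5-2(\ell+m-1)/Q\big)&\text{if }m<\ell.\end{cases}$$
So $E(m)\ge E(\ell)+\delta$ for $m\ne\ell$, and $E(\ell+1)\le E(\ell)+3\delta$. Also $E(\ell)+\delta\le3Q\delta$.

The state $y_{j,\ell}$ covers the hits of earlier rounds in layer $j$, but not those of round $\ell$. Hence the total excess of $R(\ell,j)$ is $E(\ell)+h_j(x_{j+1}-x_j)$, while that of $R(\ell+1,j)$ is $E(\ell+1)$.

**Lemma 13** *In round $\ell$, every route other than $R(\ell,1),\dots,R(\ell,M)$ has excess at least $E(\ell)+\delta$.*

**Proof :** A route that omits layer $0$ has excess at least $3Q\delta$ on the warm-up periods of that layer. A route that breaks in layer $0$ has excess at least $3Q\delta$ on those of layer $1$. Any other route has exactly one state $u_{0,m}$ in layer $0$, and we are done unless $m=\ell$.

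If $m=\ell$, the route has excess at least $E(\ell)$ in layer $0$. It also omits, or breaks in, some layer $j$ with $1\le j\le M$. If it omits layer $j$, at least $\delta/x_j$ warm-up periods of that layer each have excess at least $x_{j+1}-x_j\ge x_j$. If it breaks in layer $j$, the $\delta/x_j$ warm-up periods of layer $j+1$ each have excess at least $x_j$. ■

**Theorem 14** *For every $k$ there is a system with at most $k$ sleep states on which the ratio of FTL is $\Omega(k^{1/3})$.*

**Proof :** As long as the history has at most $5MQ\delta$ periods, the leader's route has excess within $\delta/2$ of the minimum. If this route is $R(\ell,j)$, comparison with $R(\ell+1,j)$ gives $h_j(x_{j+1}-x_j)\le7\delta/2$. So throughout the round,
$$h_j\le\frac{7\delta}{2(x_{j+1}-x_j)}+1\le\delta.\tag{4}$$
By induction, every round ends, and the input never has more than $4Q\delta+M\delta+Q(M+2)\delta\le5MQ\delta$ periods.

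When the hits of round $\ell$ stop, Lemma 13 shows that the leader's route has excess at least $E(\ell)+\delta$. Comparison with $R(\ell,j)$ gives $h_j(x_{j+1}-x_j)\ge\delta/2$ for every $j$. FTL paid at least $x_{j+1}$ on each of these $h_j$ hits. Its total cost is therefore at least $(Q-1)M\delta/2$.

The offline cost is $O(Q\delta)$. The warm-up periods of layers $0$ and $1$, together with the closing periods of all rounds, cost $O(Q\delta)$. The warm-up periods of each of the other $M$ layers cost $O(M\delta)$. By (4), the hits of one round in one layer cost $O(h_jx_j)=O(\delta/M)$, and there are fewer than $QM$ pairs of a round and a layer.

The system and the bins do not depend on $\delta$, which can be arbitrarily large. So the ratio of FTL is $\Omega(M)$, with $O(M^3)$ states. ■
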